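# Marginal Analysis of Count Time Series when Missing Observations Are Recorded as Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude modulation replaces a missing observation by zero. For counts, zero is also a genuine value, so the modulated series does not show which observations are missing. We ask whether it still determines the distribution of the counts. For Markov counts and arbitrary stationary missingness independent of them, we find all pairs of chains that can be confounded. In particular, a chain is identifiable if its three-step transition matrix has rank at least three, and a reversible chain is identifiable exactly if consecutive positive counts are dependent. Under a non-degeneracy condition, we obtain closed-form, asymptotically normal estimators of the observation probability and of the dispersion and skewness indices. For Poisson and binomial autoregressions with Markov missingness, their asymptotic variances behave like explicit multiples of $\rho^{-4}$ as the autocorrelation $\rho$ tends to zero. No regular estimator has smaller constants.

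## 1 Introduction

Two basic models for a count process $(X_t)$ go back to McKenzie (1985). With "$\circ$" denoting binomial thinning, the INAR(1) model is
$$X_t=\rho\circ X_{t-1}+\epsilon_t$$
with i.i.d. innovations. Poisson innovations give the Poi-INAR(1) model, with marginal distribution $\mathrm{Poi}(\mu)$. The BAR(1) model
$$X_t=(\beta+\rho)\circ X_{t-1}+\beta\circ(n-X_{t-1}),\qquad \beta=(1-\rho)\mu/n,$$
has marginal distribution $\mathrm{Bin}(n,\mu/n)$. Such marginal assumptions are checked with the indices
$$I^{\rm Poi}=\frac{\sigma^2}{\mu},\qquad I^{\rm Bin}=\frac{\sigma^2}{\mu(1-\mu/n)},\qquad I_{\rm Skew}=\frac{\mu_{(3)}}{\mu_{(2)}\mu},$$
where $\sigma^2$ is the variance and $\mu_{(k)}$ the $k$th factorial moment.

Nik (2024) extends these diagnostics to incomplete series by the amplitude modulation of Parzen (1963). A binary process $(O_t)$ with mean $\tau$, independent of $(X_t)$, marks the observed times. The factorial moments of
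$$Y_t=O_tX_t$$
are then divided by the sample mean $\overline O$. For continuous data, $O_t$ can be read off from $Y_t$. For counts it has to be recorded separately, and it is lost whenever "no report" is stored as "no cases". Treating $(Y_t)$ as complete raises the Poisson dispersion index by $(1-\tau)\mu$. This leads to our question: *does the amplitude-modulated series alone determine the distribution of the counts, and what does the loss of $(O_t)$ cost?*

For independent data, the distribution is not identified, and Phung et al. (2024) use a proxy for $O_t$. For time series, Möller et al. (2018) and Fernández-Fontelo et al. (2016, 2019) fit parametric models with random zeros or under-reporting. If $(O_t)$ is i.i.d., then $(Y_t)$ is a hidden Markov model, and finite ergodic chains of full rank are identified by Alexandrovich et al. (2016); see also Allman et al. (2009). Their theorem requires distinct emission distributions. This fails already for Markov missingness, where all hidden states $(X_t,O_t)=(x,0)$ emit zero. Weiss and Nadler (2015) allow exactly two states with equal emissions. Lacour and Vandekerkhove (2026) treat a complementary problem, in which a known process suffers unknown contamination at Markovian times. To our knowledge, an unknown chain combined with unrestricted serial dependence in $(O_t)$ has not been studied.

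In this article, we solve this identification problem for first-order chains, with bounded or unbounded range and without a rank assumption. Section 2 collects properties of Markov count models, and Section 3 classifies the confounded pairs. Section 4 constructs diagnostics that do not use $(O_t)$. Section 5 determines the exact cost of losing $(O_t)$ for weakly dependent autoregressions, and Section 6 concludes. Proofs are in the Appendix.

## 2 On Markov count models

We assume the following throughout.

**(A)** $(X_t)$ is a stationary irreducible Markov chain on $\{0\}\cup E$ with $\emptyset\ne E\subseteq\mathbb N$, and $\mathbb P(X_1>0,\ldots,X_h>0)>0$ for all $h$.

Let $P$ be its transition matrix and $\pi$ its marginal distribution. Put $q=\pi_0$, $p=1-q$ and $\omega=p/q$. The row vector $\nu=(\pi_x/p)_{x\in E}$ is the zero-truncated marginal distribution. With $\mathbf 1$ the column of ones, $\Pi=\mathbf 1\nu$ is a projection. We write $M_h$ for the $E\times E$ block of $P^h$, and
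$$P=\begin{pmatrix}d&c\\ b&A\end{pmatrix},\qquad a=\nu A\mathbf 1,\qquad R=A-p\Pi,\qquad G=I+\omega\Pi .$$
Thus $A=M_1$ and $a=\mathbb P(X_1>0\mid X_0>0)$. By (A), $a,d<1$ and $M_h\ge A^h\neq0$.

**Lemma 2.1.** *The chain is determined by $(\nu,A,p)$, and*
$$b=\mathbf 1-A\mathbf 1,\qquad c=\omega(\nu-\nu A),\qquad 1-d=\omega(1-a),\tag{2.1}$$
$$M_2=A^2+bc,\qquad M_3=AM_2+b(cA+dc),\tag{2.2}$$
$$M_h=p\Pi+R(GR)^{h-1}\quad(h\ge1).\tag{2.3}$$

**Proof:** See Appendix A.1. ∎

For the Poi-INAR(1) and BAR(1) models, we use the classical expansions of the bivariate Poisson and binomial distributions (Campbell, 1934; Aitken and Gonin, 1935):
$$P^h(x,y)=\pi_yL_{\rho^h}(x,y),\qquad L_\rho(x,y)=\sum_{j\ge0}\rho^jQ_j(x)Q_j(y).\tag{2.4}$$
Here the $Q_j$ are the orthonormal polynomials of $\pi$, with $j\le n$ in the binomial case. In particular, $Q_1=\xi/\sigma$ with $\xi(x)=x-\mu$. Both chains are therefore reversible and exponentially $\alpha$-mixing.

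## 3 Count time series with unrecorded missingness

A *modulating process* is any stationary binary process $(O_t)$, independent of the counts, such that $\tau(h)=\mathbb E[O_0O_h]>0$ for $h=1,2,3$. No Markov or mixing property is required. Primes refer to a second chain.

**Definition 3.1.** Two chains satisfying (A) are *confounded* if their laws differ, but $(O_tX_t)$ and $(O'_tX'_t)$ have the same law for some modulating processes. A chain is *identifiable* if it is confounded with no other chain.

For a finite set $J$ of times and $x\in E^J$, we have
$$\mathbb P(Y_J=x)=\mathbb P(O_t=1\text{ for all }t\in J)\;\mathbb P(X_J=x).\tag{3.1}$$
So if the chain is identifiable, the law of $(Y_t)$ also determines that of $(O_t)$.

**Theorem 3.2.** *For two chains with different laws that satisfy (A), the following are equivalent.*

*(i) They are confounded.*

*(ii) $E'=E$, $\nu'=\nu$, and $M'_h=\gamma_hM_h$ for $h=1,2,3$ with constants $\gamma_h>0$.*

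*(iii) $E'=E$, $\nu'=\nu$, $A'=\gamma A$ for some $\gamma>0$, and one of the following holds:*

- *(a) $p'=\gamma p$ and $\;qq'\,R(I-\Pi)R+R\Pi R=0$.*
- *(b) $A=a\Pi+C$ with $C\mathbf 1=0$, $\nu C=0$ and $C^3=0$. If $C^2\ne0$, then in addition $(1-a')(1-d')=\gamma^2(1-a)(1-d)$.*

**Proof:** See Appendix A.2. ∎

In case (a), one chain arises from the other by i.i.d. modulation, which happens to preserve the Markov property. In case (b), the zero pattern is a Markov chain, and positive counts at distance three or more are independent. Such a chain has a continuum of confounded partners: for any $\gamma\in(0,1)$, take
$$A'=\gamma A,\qquad 1-d'=\frac{\gamma^2(1-a)(1-d)}{1-\gamma a},\qquad c'=(1-d')\nu.\tag{3.2}$$
If $C^3\ne0$, the same construction satisfies (ii) for $h=1,2$ only. Hence lag three cannot be dropped.

**Corollary 3.3.** *Assume (A).*

*(i) If $P^3$ has rank at least three, the chain is identifiable.*

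*(ii) A reversible chain is identifiable if and only if $X_0$ and $X_1$ are dependent given $X_0X_1>0$.*

*(iii) Every stationary INAR(1) process with $\rho\in(0,1)$ and $0<\mathbb P(\epsilon_t=0)<1$ is identifiable. A BAR(1) process is identifiable if and only if $n\ge2$ and $\rho\neq0$.*

**Proof:** See Appendix A.3. ∎

In particular, zero-inflated INAR(1) innovations can always be told apart from unrecorded missingness.

**Example 3.4.** A confounded pair may also be isolated. Let
$$P=\frac1{24}\begin{pmatrix}10&13&1\\6&3&15\\8&8&8\end{pmatrix},\qquad P'=\frac1{64}\begin{pmatrix}34&21&9\\28&6&30\\32&16&16\end{pmatrix},$$
with $\pi=(\frac13,\frac13,\frac13)$ and $\pi'=(\frac12,\frac14,\frac14)$. Then $R\Pi R=R/24$ and $R(I-\Pi)R=-R/4$, so (a) holds with $\gamma=3/4$. The equation in (a) determines $q'$, and (b) fails. Thus $P'$ is the only chain confounded with $P$.

**Remark 3.5.** Some restriction on $(X_t)$ is necessary, since $X'_t=Y_t$ and $O'_t=1$ always explain the data; compare Bracher (2019). Within the INAR(1) class, one also has $\tau(h)/\tau=\lim_{x\to\infty}\mathbb P(Y_h>0\mid Y_0=x)$. This "identification at infinity" (Chamberlain, 1986) rests on rare counts and is unavailable for a bounded range.

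## 4 Dispersion and skewness indices

Since $\mathbb E[(Y_t)_{(k)}]=\tau\mu_{(k)}$, we only need a substitute for $\overline O$. The two neighbors of a true zero are conditionally independent, whereas those of a false zero are linked through the hidden count. We therefore look for the mixing weight that leaves a matrix of rank one. Using product structure in this way is familiar from mixture models (Hall and Zhou, 2003; Allman et al., 2009).

Assume finite second moments. Let $m=\mathbb E[Y_t\mid Y_t>0]=\mu/p$, and put
$$\psi(y)=(y-m)1_{\{y>0\}},\qquad \phi(y)=\big(1_{\{y>0\}},\psi(y)\big)^\top .$$
The following quantities depend only on the law of three consecutive $Y_t$:
$$f_y=\mathbb P(Y_t=y),\qquad f_+=\mathbb P(Y_t>0),\qquad f_{+++}=\mathbb P(Y_{t-1}Y_tY_{t+1}>0),$$
$$e^\pm(y)=\mathbb E[\phi(Y_{t\pm1})1_{\{Y_t=y\}}],\qquad \eta^\pm=\mathbb E[\psi(Y_{t\pm1})1_{\{Y_t>0\}}],$$
$$K=\sum_{y\in E}\frac{e^-(y)e^+(y)^\top}{f_y},\qquad \Gamma=\mathbb E[\phi(Y_{t-1})\phi(Y_{t+1})^\top1_{\{Y_t=0\}}].$$
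With $\beta^\pm(x)=\mathbb E[\phi(X_{t\pm1})\mid X_t=x]$, we require:

**(B)** $\beta_2^-(0)\beta_2^+(0)\ne0$, and
$$\Delta:=\sum_{y\in E}\pi_y\det\big(\beta^-(0),\beta^-(y)\big)\det\big(\beta^+(0),\beta^+(y)\big)>0.$$

**Proposition 4.1.** *Under (A) and (B), the polynomial $\zeta\mapsto\det(\Gamma-\zeta K)$ has exactly one root $z$ with negative slope, and*
$$\tau=f_++\Big(z+\frac{f_{+++}}{K_{11}}\Big)\frac{\eta^-\eta^+}{\Gamma_{22}-zK_{22}}.\tag{4.1}$$
*Condition (B) holds for every reversible chain with $\mathbb E[X_1\mid X_1>0,X_0=0]\ne m$. This includes the Poi-INAR(1) model and the BAR(1) model with $n\ge2$, whenever $\rho\ne0$.*

**Proof:** See Appendix A.4. ∎

Given $Y_0,\ldots,Y_{T+1}$, define $\hat\tau$ by replacing all expectations in (4.1), including those in $m$, by averages over $t=1,\ldots,T$. Empty cells are omitted from $\hat K$, and $\hat\tau$ is arbitrary if the formula is undefined. Put
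$$\hat\mu_{(k)}=\frac1{T\hat\tau}\sum_{t=1}^T(Y_t)_{(k)},$$
and compute $\hat I^{\rm Poi}$, $\hat I^{\rm Bin}$ (for bounded counts) and $\hat I_{\rm Skew}$ from these moments.

**Theorem 4.2.** *Assume (A) and (B). Let $X_t$ have moments of all orders, and let $(X_t)$ and $(O_t)$ be exponentially $\alpha$-mixing. For each $\vartheta\in\{\tau,I^{\rm Poi},I^{\rm Bin},I_{\rm Skew}\}$, there is a centered $\varphi_t=\varphi(Y_{t-1},Y_t,Y_{t+1})$ such that*
$$\sqrt T(\hat\vartheta-\vartheta)=\frac1{\sqrt T}\sum_{t=1}^T\varphi_t+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2_{\hat\vartheta}),\qquad \sigma^2_{\hat\vartheta}=\sum_{h\in\mathbb Z}\mathbb E[\varphi_0\varphi_h].$$

**Proof:** See Appendix A.5. ∎

For a stationary $\alpha$-mixing series, subsampling with block lengths that tend to infinity and are $o(T)$ estimates such a limit distribution consistently (Politis and Romano, 1994, Theorem 3.1). If $\sigma^2_{\hat\vartheta}>0$, this gives asymptotically valid dispersion and skewness tests that need neither $(O_t)$ nor a model for it.

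## 5 Poisson and binomial autoregressions

Let $(X_t)$ be Poi-INAR(1), or BAR(1) with $n\ge2$. As in Nik (2024), let $(O_t)$ be a Markov chain with
$$\tau(h)=\tau^2+\tau(1-\tau)r^h,\qquad \tau\in(0,1),\quad r\in[0,1).$$
Identification fails at $\rho=0$. We let $\rho\to0$ with $\mu,n,\tau,r$ fixed.

To compare estimators, we perturb the model along *paths*. A path multiplies the transition probabilities of $(X_t)$ by $1+\varepsilon g_1(X_{t-1},X_t)$, and those of $(O_t)$ by $1+\varepsilon g_2(O_{t-4},\ldots,O_t)$. Here $g_1$ has finite support, and both functions have conditional mean zero given the past. The perturbed processes are taken stationary and independent.

An estimator $\tilde\vartheta$ based on $Y_0,\ldots,Y_{T+1}$ is *regular* if $\sqrt T(\tilde\vartheta-\vartheta_\varepsilon)$ has one and the same limit law under $\varepsilon=h/\sqrt T$, for all paths and all $h\in\mathbb R$. We write $\sigma^2_{\tilde\vartheta}$ for the variance of this law.

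With $\mu_2=\mathbb E[X_t^2]$ and $s^2=\mu_2-\mu^2/p$, define
$$V=\Big(\frac{\sigma^4}{s^2\mu_2}\Big)^2\,\frac{\tau(2)-p\,\tau(1)^2/\tau}{\tau(2)^2}.\tag{5.1}$$

**Theorem 5.1.** *For $\vartheta=\tau,\ I^{\rm Poi},\ I^{\rm Bin},\ I_{\rm Skew}$, put $k_\vartheta=\tau,\ \mu,\ \frac{\mu(n-1)}{n-\mu},\ I_{\rm Skew}$, respectively.*

*(i) The estimator $\hat\vartheta$ is regular for each $\rho\ne0$, and*
$$\lim_{\rho\to0}\rho^4\sigma^2_{\hat\vartheta}=k_\vartheta^2V.$$

*(ii) Any regular estimators $\tilde\vartheta$, which may depend on $\rho$, satisfy*
$$\liminf_{\rho\to0}\rho^4\sigma^2_{\tilde\vartheta}\ge k_\vartheta^2V.$$

**Proof:** See Appendix A.6. ∎

For the Poi-INAR(1) model, this gives
$$\sigma^2_{\hat I^{\rm Poi}}\sim\frac1{\rho^4}\Big(\frac{\mu}{1+\mu}\cdot\frac{e^\mu-1}{e^\mu-1-\mu}\Big)^2\,\frac{\tau(2)-(1-e^{-\mu})\tau(1)^2/\tau}{\tau(2)^2}.$$
If $(O_t)$ is recorded, the corresponding variance in Nik (2024, Corollary 4.2) tends to $2/\tau$. For $\mu=3$, $\tau=0.8$ and $r=0$, the two expressions are about $0.297\,\rho^{-4}$ and $2.5$.

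## 6 Conclusions

Apart from the two families of Theorem 3.2, the amplitude-modulated series determines both a Markov count process and its missingness. Marginal diagnostics remain possible at rate $\sqrt T$ without the missingness indicator. For weakly dependent Poisson and binomial autoregressions, the effective sample size is of order $T\rho^4$, and the estimator based on (4.1) has the best possible leading constant.

We do not claim efficiency at fixed $\rho$, and we have not examined finite-sample performance. These questions, and the classification for higher-order chains, are left for future research.

## A Derivations and proofs

### A.1 Proof of Lemma 2.1

Equations (2.1) follow from $P\mathbf 1=\mathbf 1$ and $\pi P=\pi$, and they determine $P$. Equations (2.2) are block multiplication.

For (2.3), note that $(P-\mathbf 1\pi)^h=P^h-\mathbf 1\pi$ is annihilated by $\mathbf 1$ on the right and by $\pi$ on the left. Its $E\times E$ block is $R_h=M_h-p\Pi$. Hence its $E\times\{0\}$ block is $-R_h\mathbf 1$, and its $\{0\}\times E$ block is $-\omega\nu R_h$. Therefore $R_{h+1}=RR_h+\omega R\mathbf 1\nu R_h=RGR_h$. ∎

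This also shows that $P^h-\mathbf 1\pi$ has the same rank as $R_h$.

### A.2 Proof of Theorem 3.2

The implication (i)⇒(ii) follows from (3.1) with $J=\{0\}$ and $J=\{0,h\}$.

We shall use the following identity twice. If $\nu'=\nu$, $A'=\gamma A$ and $p'=\gamma p$, then $R'=\gamma R$ and $\gamma q-q'=\gamma-1$. Since $G=(I-\Pi)+\Pi/q$,
$$M_2'-\gamma M_2=\gamma R(\gamma G'-G)R=\gamma(\gamma-1)\Big(R(I-\Pi)R+\frac{R\Pi R}{qq'}\Big).\tag{A.1}$$

Put $u=A\mathbf 1-a\mathbf 1$, $v=\nu A-a\nu$, $C=(I-\Pi)A(I-\Pi)$ and $\theta=(a-p)/q<1$. Then $\nu u=0$, $v\mathbf 1=0$ and
$$A=a\Pi+u\nu+\mathbf 1v+C.$$
If $u=0$ and $v=0$, Lemma 2.1 gives
$$M_h=(p+q\theta^h)\Pi+C^h,\qquad bc=(1-a)(1-d)\Pi.\tag{A.2}$$

#### A.2.1 The implication (iii)⇒(i)

We first show that $M_h'$ is a positive multiple of $M_h$ for every $h$. In case (a), (A.1) gives $R(\gamma G')R=RGR$. Induction in (2.3) then yields $M_h'=\gamma M_h$. In case (b), both matrices are non-zero multiples of $\Pi$ whenever $C^h=0$, by (A.2). If $C^2\ne0$, then (2.2) and (A.2) give $M_2'=\gamma^2M_2$.

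For $J=\{t_1<\dots<t_k\}$ and $x\in E^J$,
$$\mathbb P(X_J=x)=p\,\nu_{x_1}\prod_{i<k}M_{t_{i+1}-t_i}(x_i,x_{i+1}).$$
Thus the two chains assign proportional probabilities to $E^J$, that is,
$$\mathbb P(X'_J\in E^J)\,\mathbb P(X_J=x)=\mathbb P(X_J\in E^J)\,\mathbb P(X'_J=x).$$
Let $(O_t)$ have the law of $(1_{\{X'_t>0\}})$, and let $(O_t')$ have the law of $(1_{\{X_t>0\}})$. By (A), these are admissible modulating processes. The probabilities (3.1) now agree for the two modulated series. They determine the law by inclusion–exclusion.

#### A.2.2 The implication (ii)⇒(iii)

Write $\gamma=\gamma_1$ and $\delta=\gamma_2-\gamma^2$. Then $(a',u',v',C')=\gamma(a,u,v,C)$, and (2.2) yields
$$\delta A^2=b'c'-\gamma_2\,bc,\qquad \delta M_2=b'c'-\gamma^2\,bc.\tag{A.3}$$

**Case 1: $u=0$ and $v=0$.** By (A.2), $C^h\ne0$ implies $\gamma_h=\gamma^h$. If $C^2\neq0$, we get $b'c'=\gamma^2bc$, which is the additional equation in (b).

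If $C^3\ne0$, then also $M_3'=\gamma^3M_3$, and (2.2) gives $d'=\gamma d$. Hence
$$(1/\gamma-a)(1/\gamma-d)=(1-a)(1-d).$$
All four factors are positive, so $\gamma=1$ and $P'=P$, a contradiction. Thus (b) holds.

In the remaining cases, we prove that
$$\gamma_2=\gamma,\qquad p'=\gamma p.\tag{A.4}$$
Then $\gamma\ne1$, because $P'\ne P$, and (A.1) gives (a).

Time reversal replaces each $M_h$ by its adjoint in $L^2(\nu)$. It preserves $p$, $p'$ and the $\gamma_h$, and it interchanges the conditions $u=0$ and $v=0$. So we may assume $u\ne0$, which means that $\mathbf 1$ and $A\mathbf 1$ are linearly independent.

It follows that $\delta\ne0$. Otherwise, (A.3) would make $b'=\mathbf 1-\gamma A\mathbf 1$ a multiple of $b=\mathbf 1-A\mathbf 1$. This forces $\gamma=1$, then $c'=c$, and so $P'=P$.

**Case 2: $u\ne0$ and $v=0$.** Both $c$ and $c'$ are multiples of $\nu$. Hence (A.3) gives $C^2=A^2(I-\Pi)=0$. By (2.3),
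$$(I-\Pi)M_2\mathbf 1=\theta u+Cu.$$
Therefore $\gamma\theta'u+\gamma^2Cu=\gamma_2(\theta u+Cu)$. As $\delta\neq0$, the vector $Cu$ is a multiple of $u$, and $C^2=0$ gives $Cu=0$.

Now (2.3) yields $M_h\mathbf 1=(p+q\theta^h)\mathbf 1+\theta^{h-1}u$. Consequently, for $h=1,2,3$,
$$p'+q'\theta'^h=\gamma_h(p+q\theta^h),\qquad \gamma\theta'^{\,h-1}=\gamma_h\theta^{h-1}.$$
If $\theta=0$, then $\theta'=0$, and (A.4) follows. If $\theta\ne0$, then $\theta'\ne0$ and
$$p'\theta'^{\,1-h}+q'\theta'=\gamma(p\theta^{1-h}+q\theta),\qquad h=1,2,3.$$
Taking successive differences and using $\theta\ne1$, we get $\theta'=\theta$ and $p'=\gamma p$. Then also $q'=\gamma q$, so $\gamma=1$ and $P'=P$, a contradiction.

**Case 3: $u\ne0$ and $v\ne0$.** The chain hits zero almost surely, so $\sum_{j\ge0}A^jb=\mathbf 1$. Since $b$ is not constant,
$$Ab\text{ is not a multiple of }b.\tag{A.5}$$
If $\gamma=1$, then (A.3) makes $A^2\ne0$ a multiple of $bc$. This gives $(Ab)c=b(cA)$, contrary to (A.5). So $\gamma\ne1$.

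Hence $b,b'$ are linearly independent, and so are $c,c'$. Choose a finitely supported row $\ell$ and finitely supported columns $w,w'$ with
$$\ell b=cw=c'w'=0,\qquad \ell b'=c'w=cw'=1.$$
By (A.3), $\delta\ell A^2=c'$, $\delta A^2w=b'$ and $\delta A^2w'=-\gamma_2b$. Evaluating $\delta\ell A^3w$ and $\delta\ell A^3w'$ in two ways gives
$$c'Aw=\ell Ab',\qquad c'Aw'=-\gamma_2\,\ell Ab.\tag{A.6}$$
Since $b'-b=(1-\gamma)A\mathbf 1$, we also have
$$\ell A\mathbf 1=\frac1{1-\gamma},\qquad \ell A^2\mathbf 1=\frac{1-d'}\delta.\tag{A.7}$$
Both $A\mathbf 1$ and $A^2\mathbf 1$ lie in the span of $b$ and $b'$, hence so does $Ab$. By (A.5), $\ell Ab\ne0$.

Apply $\ell$ to $M_3'=\gamma_3M_3$. With $k=(\gamma_3-\gamma\gamma_2)/\delta$, equations (2.2) and (A.3) give
$$k\,\ell A(b'c'-\gamma^2bc)=\gamma c'A+d'c'.$$
Multiplying by $w'$ and using (A.6) shows that $k=\gamma_2/\gamma$. Multiplying by $w$ then gives, by (A.6) and (A.7),
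$$d'=\frac\delta\gamma\,\ell Ab'=\frac{\delta}{\gamma(1-\gamma)}-(1-d').$$
Thus $\delta=\gamma(1-\gamma)$, which means $\gamma_2=\gamma$.

It remains to evaluate the second equation in (A.6). From $(1-\gamma)\nu A=c'/\omega'-c/\omega$ and $\delta A^2w'=-\gamma b$, we obtain
$$(1-\gamma)c'Aw'=\omega'\big(\gamma(1-a)-1/\omega\big).$$
From (A.7) and (2.1), we obtain
$$-\gamma(1-\gamma)\ell Ab=\omega'(1-\gamma a)-\gamma.$$
Equating the right-hand sides gives $1+1/\omega=\gamma(1+1/\omega')$, that is, $p'=\gamma p$. ∎

### A.3 Proof of Corollary 3.3

(i) In case (a), $R_2=RGR$ is a multiple of $R\Pi R$, so $R_3=R_2GR$ has rank at most one. In case (b), $R_3=q\theta^3\Pi$. By Appendix A.1, $P^3$ has rank at most two in both cases.

(ii) For a reversible chain, $R$, $C$ and $\Pi$ are self-adjoint on $L^2(\nu)$. In case (a), both summands are positive semidefinite, so $(I-\Pi)R=\Pi R=0$ and $A=p\Pi$. In case (b), $C^3=0$ implies $C=0$. Either way $A=a\Pi$, which says that $X_0$ and $X_1$ are independent given $X_0X_1>0$, each with distribution $\nu$. Conversely, if $A=a\Pi$, then (3.2) supplies a confounded chain.

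Accordingly, "dependent" in Corollary 3.3(ii) and in the abstract is to be understood relative to the zero-truncated marginal: the law of $(X_0,X_1)$ given $X_0X_1>0$ differs from $\nu\otimes\nu$. A reversible chain for which this law is a product of other marginals is identifiable.

(iii) For an INAR(1) process, row $x$ of $P^3$ has generating function $(1-\rho^3+\rho^3z)^x$ times a non-zero factor that is free of $x$. These rows are linearly independent. For a BAR(1) process, (2.4) shows that $P^3$ has rank $n+1$ if $\rho\ne0$. If $\rho=0$ or $n=1$, then $A=a\Pi$. ∎

### A.4 Proof of Proposition 4.1

Put $\lambda=\tau(1)^2/\tau$ and $\tau_*=\mathbb E[O_{t-1}O_tO_{t+1}]$. We use $\phi(Y_t)=O_t\phi(X_t)$, $\mathbb E\psi(X_t)=0$ and
$$1_{\{Y_t=0\}}=1_{\{X_t=0\}}+(1-O_t)1_{\{X_t>0\}}.$$
With $z=(\tau(2)-\tau_*)/\lambda$, the Markov property gives
$$\begin{aligned}K&=\lambda\sum_{y\in E}\pi_y\beta^-(y)\beta^+(y)^\top,&\Gamma-zK&=\tau(2)q\,\beta^-(0)\beta^+(0)^\top,\\ \eta^\pm&=-\tau(1)q\,\beta_2^\pm(0),&f_{+++}&=\tau_*K_{11}/\lambda.\end{aligned}\tag{A.8}$$
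Thus $z$ is a root of $\det(\Gamma-\zeta K)$. For vectors in $\mathbb R^2$, we have $\det(x_1y_1^\top+x_2y_2^\top)=\det(x_1,x_2)\det(y_1,y_2)$. As the slope at $z$ is linear in $K$, it equals $-\tau(2)q\lambda\Delta<0$. A polynomial of degree at most two has at most one root with negative slope.

By (A), $K_{11}>0$. By (A.8), the second summand in (4.1) equals $q\tau(1)^2/\lambda=q\tau$. The first equals $p\tau$, which proves (4.1).

For a reversible chain, $\beta^-=\beta^+=\beta$, and the stated condition says that $\beta_2(0)\ne0$. Now $\Delta$ is a sum of squares. If it vanished, every $\beta(y)$ would be a multiple of $\beta(0)$. So would $\sum_{y\geq0}\pi_y\beta(y)=(p,0)^\top$, which is impossible.

In the two autoregressions, $P(0,\cdot)$ is Poisson or binomial with mean $(1-\rho)\mu$. The zero-truncated versions form non-degenerate natural exponential families, so their means are strictly monotone in the parameter. Hence $\beta_2(0)\ne0$ for $\rho\neq0$. ∎

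### A.5 Proof of Theorem 4.2

First suppose that $\phi$ is formed with the true $m$. Then every ingredient of $\hat\tau$ is a sample mean, except for $\hat K$. Put $B^\pm(y)=e^\pm(y)/f_y$ for $y\in E$, and $B^\pm(0)=0$. Let
$$W_t^\pm=\phi(Y_{t\pm1})-B^\pm(Y_t),\qquad U_y^\pm=\frac1T\sum_{t=1}^T1_{\{Y_t=y\}}W^\pm_t .$$
The $W_t^\pm$ have moments of all orders, and $\mathbb EU^\pm_y=0$ for $y\in E$. Substituting $\hat e^\pm(y)=\hat f_yB^\pm(y)+U_y^\pm$ gives
$$\hat K=\frac1T\sum_{t=1}^T\Big(B^-(Y_t)B^+(Y_t)^\top+W_t^-B^+(Y_t)^\top+B^-(Y_t)W_t^{+\top}\Big)+\sum_{y\in E:\hat f_y>0}\frac{U_y^-U_y^{+\top}}{\hat f_y}.\tag{A.9}$$
The first term has mean $K$. We show that the second is $o_P(T^{-1/2})$.

Let $\delta=1/20$. The moment assumption gives $\sum_yf_y^\delta<\infty$ and $\max_{t\le T}|W_t^\pm|=O_P(T^\delta)$. Since $|U^\pm_y|\le\hat f_y\max_t|W^\pm_t|$, the cells with $f_y\le T^{-3/4}$ contribute
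$$O_P\big(T^{2\delta-3(1-\delta)/4}\big)=o_P(T^{-1/2}).$$

There are $O(T^\delta)$ other cells. By independence, $(X_t,O_t)$ is exponentially $\alpha$-mixing. We use the inequality of Davydov (1968), $|\mathrm{Cov}(Z,Z')|\le12\,\alpha^{1-2/j}\|Z\|_j\|Z'\|_j$ for $j>2$. Taking $j<2/(1-\delta)$ and applying Hölder's inequality, we get, uniformly in $y$,
$$\mathrm{Var}(\hat f_y)+\mathbb E|U_y^\pm|^2=O(f_y^{1-\delta}/T).$$
By Chebyshev's inequality, $\hat f_y\ge f_y/2$ in all these cells, except on an event of probability $O(T^{\delta+3(1+\delta)/4-1})=o(1)$. Their contribution is therefore $O_P(T^{2\delta-1})$, as required.

Estimating $m$ multiplies $\phi$ by $\left(\begin{smallmatrix}1&0\\ m-\hat m&1\end{smallmatrix}\right)$, and $\hat m$ is a ratio of sample means. Since $z$ is a simple root, (4.1) is smooth near the true values. So are the indices, as functions of $\tau$ and the $\mathbb E[(Y_t)_{(k)}]$. The Delta method gives the linear expansion. Finally, the central limit theorem holds for stationary, exponentially $\alpha$-mixing sequences with a moment of order greater than two (Ibragimov, 1962, Theorem 1.7). ∎

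### A.6 Proof of Theorem 5.1

Call $W=(W_t)$ *local* if $W_t$ is a fixed square-integrable function of finitely many $(X_{t+j},O_{t+j})$. Its long-run standard deviation
$$[W]=\Big(\sum_h\mathrm{Cov}(W_0,W_h)\Big)^{1/2}$$
is a seminorm, which vanishes on constants and on differences of time shifts.

By (2.4), the chain $(X_t,O_t)$ has maximal correlation $\max(|\rho|,r)^h$ at lag $h$. This has two consequences. First, $[W]\le\mathrm{const}\cdot\|W_0\|_2$, uniformly in $|\rho|\le1/2$ for a given window length. Second, $[W]$ is continuous at $\rho=0$ if $W_t$ is a fixed function of polynomial growth, by dominated convergence.

For Markov missingness, $\tau_*=\tau(1)^2/\tau$. Also $\mathbb E[\psi(X_t)^2]=\mathbb E[\psi(X_t)\xi(X_t)]=s^2$. The variables
$$H_t=\psi(Y_{t-1})1_{\{Y_t=0\}}\psi(Y_{t+1})$$
are centered and uncorrelated at $\rho=0$. Hence
$$[H]^2\to s^4\big(\tau(2)-p\tau_*\big)\qquad(\rho\to0).\tag{A.10}$$

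#### A.6.1 Regularity

Fix $\rho\neq0$ and a path, with score $S_t=g_1+g_2$. The probabilities of blocks of a given length change by a factor $1+O(\varepsilon)$, uniformly. For $(O_t)$ this is clear. For $(X_t)$, watch the chain on a finite set $F$ such that $F\times F$ contains the support of $g_1$. Its stationary law there is smooth in $\varepsilon$, and the excursions outside $F$ are unchanged.

The $S_t$ are bounded martingale differences. For $\varepsilon=h/\sqrt T$, the log-likelihood ratio of the latent sample is therefore
$$\frac h{\sqrt T}\sum_{t=1}^TS_t-\frac{h^2}2[S]^2+o_P(1),\tag{A.11}$$
and the normalized sum is asymptotically $\mathcal N(0,[S]^2)$.

Let $W$ be local and centered. Write $W_t$, after a shift, as a function of a sufficiently long block ending at time $t$. Let $\mathcal P_\varepsilon$ be the transition operator of the chain of blocks, and put $\tilde W=\sum_{j\ge0}\mathcal P_0^jW$. Stationarity gives
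$$\mathbb E_\varepsilon W_0=\mathbb E_\varepsilon\big[(\mathcal P_\varepsilon-\mathcal P_0)\tilde W\big]=\varepsilon\sum_t\mathrm{Cov}(W_0,S_t)+O(\varepsilon^2).\tag{A.12}$$

Condition (B), and hence (4.1), persists for small $\varepsilon$. Identity (A.9) also holds with $\mathbb E_\varepsilon$ in place of sample averages, and its remainder is then $O(\varepsilon^2)$. Thus $\vartheta_\varepsilon-\vartheta=\mathbb E_\varepsilon\varphi_0+O(\varepsilon^2)$. By (A.12), the derivative of $\vartheta_\varepsilon$ at zero is $\dot\vartheta=\sum_t\mathrm{Cov}(\varphi_0,S_t)$.

By (A.11) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6 and Example 6.7), $\sqrt T(\hat\vartheta-\vartheta)$ has the limit $\mathcal N(h\dot\vartheta,\sigma^2_{\hat\vartheta})$ under $\varepsilon=h/\sqrt T$. This is regularity. The same argument applies to the sample means of $(Y_t)_{(k)}$.

#### A.6.2 Asymptotic variance

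Let $g=\rho s^2/\sigma^2$. By (2.4), $\beta_1\to p$ and $\beta_2/g\to\xi$ in $L^2(\pi)$. Formula (4.1) is unchanged if $\psi$ is replaced by $\psi/g$. After this rescaling, its arguments converge to the values (A.8) with $\beta(x)=(p,x-\mu)^\top$. At this limit point,
$$\Delta=p^2\mu_2,\qquad K_{22}=\lambda(\sigma^2-q\mu^2),\qquad \Gamma-zK=\tau(2)q\begin{pmatrix}p^2&-p\mu\\-p\mu&\mu^2\end{pmatrix},$$
so (4.1) is smooth there. Implicit differentiation gives $\partial z/\partial\Gamma_{22}=1/(\lambda\mu_2)$. It follows that
$$\frac{\partial(\Gamma_{22}-zK_{22})}{\partial\Gamma_{22}}=\frac{(1+q)\mu^2}{\mu_2},\qquad \frac{\partial\tau}{\partial\Gamma_{22}}=\frac{\tau q}{\tau(2)\mu_2}\Big(1-\frac{1+q}q\Big)=-\frac{\tau}{\tau(2)\mu_2}.$$

Before rescaling, all estimated arguments have bounded asymptotic variances. Only $\hat\Gamma_{22}$ and $\hat K_{22}$ are divided by $g^2$; the others are divided by $g$ or left unchanged. Estimating $m$ contributes $O(\rho)$ to the influence functions of these two entries, because the off-diagonal entries of $\Gamma$ and $K$ are $O(\rho)$.

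Moreover, $B_2^\pm(Y_t)$ tends to zero in $L^2$ and is bounded in every $L^j$, so it tends to zero in $L^4$. By (A.9), the asymptotic variance of $\hat K_{22}$ tends to zero. Only $H$ remains, and (A.10) gives
$$g^4\sigma^2_{\hat\tau}\to\frac{\tau^2s^4(\tau(2)-p\tau_*)}{\tau(2)^2\mu_2^2},\qquad\text{that is,}\qquad\rho^4\sigma^2_{\hat\tau}\to\tau^2V.$$

The sample means of $(Y_t)_{(k)}$ have bounded asymptotic variances. With their expectations held fixed, $\tau\,\partial\vartheta/\partial\tau=k_\vartheta$. This proves (i).

#### A.6.3 Lower bound

**An information inequality.** Let $N$ be local with $\mathbb E[N_t\mid(Y_j)_{j\in\mathbb Z}]=0$. We claim that every regular estimator with $\sigma_{\tilde\vartheta}<\infty$ satisfies
$$|\dot\vartheta|\le\sigma_{\tilde\vartheta}\,[S-N].\tag{A.13}$$
Along a subsequence, $\big(\sqrt T(\tilde\vartheta-\vartheta),T^{-1/2}\sum S_t,T^{-1/2}\sum N_t\big)$ converges in law to some $(Z,S_\infty,N_\infty)$. Let $f$ be bounded with a bounded continuous derivative. Regularity, (A.11) and Le Cam's third lemma give
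$$\mathbb Ef(Z+h\dot\vartheta)=\mathbb E\big[f(Z)\exp(hS_\infty-h^2[S]^2/2)\big].$$
Differentiating at $h=0$ yields $\dot\vartheta\,\mathbb Ef'(Z)=\mathbb E[f(Z)S_\infty]$. Uniform integrability gives $\mathbb E[f(Z)N_\infty]=0$, and Fatou's lemma gives $\|S_\infty-N_\infty\|_2\le[S-N]$. Apply the Cauchy–Schwarz inequality and let $f(z)$ approach $z-\mathbb EZ$. This proves (A.13).

**Moving zeros between the two processes.** For $U\in\{X,O\}$ and $k=1,2,3$, put
$$D_{k,t}(U)=\frac{1_{\{U_{t+1}=\dots=U_{t+k}=0\}}}{\mathbb P(U_{t+1}=\dots=U_{t+k}=0\mid U_t,U_{t+k+1})}-1 .$$
The denominators are positive. By the Markov property, weighting with $1+D_{k,t}(U)$ has the same effect as overwriting $U_{t+1},\ldots,U_{t+k}$ with zeros. The effect on $(Y_t)$ is the same for $U=X$ and $U=O$. Hence
$$\mathbb E\big[D_{k,t}(O)-D_{k,t}(X)\mid(Y_j)\big]=0,\qquad\sum_t\mathrm{Cov}\big(O_0,D_{k,t}(O)\big)=-k\tau.\tag{A.14}$$

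**Expansion in $\rho$.** Write $\iota_t=1_{\{X_t=0\}}$ and $\xi_t=\xi(X_t)$. By (2.4),
$$1+D_{k,t}(X)=\frac{\iota_{t+1}\cdots\iota_{t+k}}{q^kL_\rho(0,0)^{k-1}}\,\Lambda_k(X_t,X_{t+k+1}),\qquad\Lambda_k(x,y)=\frac{L_{\rho^{k+1}}(x,y)}{L_\rho(x,0)L_\rho(0,y)}.$$
Near $\rho=0$, the function $\Lambda_k$ is analytic in $\rho$ with values in $L^2(\pi\otimes\pi)$. This is clear for BAR(1). For Poi-INAR(1),
$$L_\rho(x,y)=e^{\rho\mu}\sum_j\binom xj\binom yj j!\,(\rho/\mu)^j(1-\rho)^{x+y-2j}.$$
Consider the $L^2$ norm with weights $4^{x+y}\pi_x\pi_y$. For complex $|\rho|\le1$, the $j$th term has norm at most
$$e^\mu j!\,(|\rho|/\mu)^j\,\mathbb E\Big[\tbinom{X_t}j32^{X_t}\Big]=e^{32\mu}(32|\rho|)^j.$$
Also, $1/L_\rho(x,0)=e^{-\rho\mu}(1-\rho)^{-x}$ is analytic and bounded by $e^\mu2^x$ for $|\rho|<1/2$. Together, these facts prove the analyticity.

With $l_\rho(x)=1/L_\rho(x,0)-1/2$, expansion (2.4) now gives
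$$\begin{aligned}\Lambda_1&=l_\rho(x)+l_\rho(y)+\rho^2\mu_2\sigma^{-4}\xi(x)\xi(y)+O(\rho^3),\\ \Lambda_2&=1+\rho\mu\sigma^{-2}\big(\xi(x)+\xi(y)\big)+O(\rho^2),\\ \Lambda_3&=1+O(\rho).\end{aligned}$$
The probability of a block $(x,0,\ldots,0,y)$ is at most $\mathrm{const}\cdot\pi_x\pi_y$. So the $D_k(X)$ are local, and the remainders keep their orders in $[\,\cdot\,]$.

Write $W\simeq W'$ if $[W-W'-F]=0$ for some square-integrable $F_t=F(X_{t-1},X_t)$. With $c_0=\mu_2/(q\sigma^4)$, we obtain
$$\begin{aligned}D_1(X)&\simeq\rho^2c_0\,\xi_{t-1}\iota_t\xi_{t+1}+O(\rho^3),\\ D_2(X)&\simeq\frac{\rho\mu}{q^2\sigma^2}\big(\xi_{t-1}\iota_t\iota_{t+1}+\iota_{t-1}\iota_t\xi_{t+1}\big)+O(\rho^2),\\ D_3(X)&\simeq q^{-3}\iota_{t-1}\iota_t\iota_{t+1}+O(\rho).\end{aligned}$$
Choose $c_1=1$, $c_2=\rho c_0mq^2\sigma^2/\mu$ and $c_3=\rho^2c_0m^2q^3$, and put $H^X_t=\psi(X_{t-1})\iota_t\psi(X_{t+1})$. Since $\psi(X_t)=\xi_t+m\iota_t-mq$, there is an $F$ as above with
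$$\Big[\sum_{k=1}^3c_kD_k(X)-F-\rho^2c_0H^X\Big]=O(|\rho|^3).\tag{A.15}$$

**Choice of the path.** A centered local $W$ differs by a telescoping term from the martingale difference $\tilde W_t-\mathbb E[\tilde W_t\mid\text{past}]$, with $\tilde W$ as in Appendix A.6.1 (Gordin and Lifšic, 1978). Applied to $\sum_kc_kD_k(O)$, this gives an admissible $g_2$ with $[g_2-\sum_kc_kD_k(O)]=0$.

Applied to $\mathbb EF-F$, it gives a square-integrable function of $(X_{t-1},X_t)$ with conditional mean zero. Truncate this function to finitely many rows, then truncate and recenter each row. This yields an admissible $g_1$ with $[g_1+F]\le|\rho|^3$. By (A.12) and (A.14), the resulting path has
$$\dot\tau=-\tau(1+2c_2+3c_3)\to-\tau.\tag{A.16}$$

Let $\bar H_t$ be the conditional expectation of $H_t^X$ given $Y_{t-1},Y_t,Y_{t+1}$ and all $(X_j,O_j)$ with $|j-t|\ge2$. By the Markov property, it depends only on the times $t-2,\ldots,t+2$. Put
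$$N=\sum_{k=1}^3c_k\big(D_k(O)-D_k(X)\big)+\rho^2c_0(H^X-\bar H).$$
By (A.14), $N$ is admissible in (A.13). By (A.15),
$$[S-N]=\rho^2c_0[\bar H]+O(|\rho|^3).$$

At $\rho=0$, the counts are independent, and $\mathbb E[\psi(X_j)\mid O_j,Y_j]=\psi(Y_j)$. Given two positive neighbors and $Y_t=0$, the zero is a true one with probability
$$c_*=\frac{q\,\tau(2)}{\tau(2)-p\tau_*}.$$
So $\bar H=c_*H$ at $\rho=0$. As $\rho\to0$, the function $\bar H_t$ converges pointwise and is bounded in $L^4$, while the law of its arguments converges in total variation. Hence $\|\bar H_0-c_*H_0\|_2\to0$, and (A.10) yields
$$\rho^{-2}[S-N]\to c_0c_*s^2\sqrt{\tau(2)-p\tau_*}=V^{-1/2}.\tag{A.17}$$

Apply (A.13) to the sample means of $(Y_t)_{(k)}$. They are regular with bounded asymptotic variances, so their expectations have derivatives $O(\rho^2)$ along the path. With (A.16), this gives $\dot\vartheta\to-k_\vartheta$. Now (A.13) and (A.17) prove (ii). ∎
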